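\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pto}{\overset{p}{\rightarrow}}
\allowdisplaybreaks

\begin{document}

\title{Optimal Uncertainty Size for the Wasserstein Shrinkage Estimator in Growing Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Blanchet and Si (2019) showed that, in fixed dimension $d$, the uncertainty size which minimizes the expected Stein loss of the Wasserstein shrinkage estimator is asymptotic to $\rho_*/n$, where $n$ is the sample size. We prove a finite-sample version that is uniform over all covariance matrices and has a sharp error term. It implies that their formula is uniformly valid if and only if $d=o(n^{2/3})$. We also characterize the optimal size when $d/n$ has a positive or infinite limit, where it is of order $\sqrt d$, and we give one data-driven rule that recovers it in all these regimes.
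\end{abstract}

\section{Introduction}

The Wasserstein shrinkage estimator of \cite{NKE} estimates a Gaussian precision matrix by optimizing the worst-case likelihood over a Wasserstein ball. It remains invertible when the dimension $d$ exceeds the sample size $n$. Its only tuning parameter is the radius of the ball, called the uncertainty size.

In \cite{BS}, the size $\rho_n$ that minimizes the expected Stein loss was shown to satisfy $n\rho_n\to\rho_*>0$ when the dimension and the covariance matrix are fixed. Later, \cite[Theorem 4]{SCOPE} obtained an analogous law for a joint covariance and precision estimator, and \cite{Xie} derived limit distributions of the estimator for vanishing radii. Both results also keep the dimension fixed. Optimal Wasserstein radii in proportional dimension have been studied for linear regression \cite{ASD}. For the estimator of \cite{NKE}, we know of no error bound for the approximation $\rho_*/n$ and no description of $\rho_n$ when $d$ grows.

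This paper supplies both. Our main result shows that $\rho_n$ solves an explicit scalar equation up to a relative error $O(d/n)$, whatever the covariance matrix. It follows that $\rho_*/n$ has relative error $O(d\theta/n)$ once $d\theta/n$ is small, where $\theta$ is the smaller of $\sqrt d$ and the condition number. This order cannot be improved. We then treat the case in which $d$ is comparable to, or much larger than, $n$, and we estimate $\rho_n$ from the data.

As in \cite{BS}, we start from the first order condition. The additional tool is a representation of the estimator as a mixture of ridge resolvents. It gives estimates that do not depend on the spectrum and avoids an expansion in the radius. For proportional dimension we use known random matrix limits \cite{Sil,LP,RM}. Computing a limiting loss from these limits and then minimizing it is an established method in shrinkage estimation; see \cite{LW,WPTZ}.

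Section \ref{sec:main} contains the definitions and the statements, and Section \ref{sec:proof} contains their proofs. Section \ref{sec:ex} works out two examples. The auxiliary results are proved in the appendix.

\section{Basic Notions and Main Results}\label{sec:main}

Let $\xi_1,\dots,\xi_n$ be independent $\mathcal N(0,\Sigma_0)$ vectors in $\mathbb R^d$, with $\Sigma_0\succ0$, and let $S=n^{-1}\sum_i\xi_i\xi_i^T$. The eigenvalues of $\Sigma_0$ and $S$ are $\sigma_1\ge\dots\ge\sigma_d$ and $\lambda_1\ge\dots\ge\lambda_d$. We write $\langle A,B\rangle=\tr(A^TB)$, $\|\cdot\|$ for the operator norm and $\|\cdot\|_p$ for the Schatten norms. For $M\succ0$ put
\[
\theta(M)=\min\{\sqrt d,\ \|M\|\,\|M^{-1}\|\},\qquad \theta=\theta(\Sigma_0).
\]

Let $\mathcal P_\rho$ consist of the centered Gaussian laws within 2-Wasserstein distance $\rho$ of $\mathcal N(0,S)$. The estimator and the Stein loss are
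\begin{align*}
X_n^*(\rho)&=\arg\min_{X\succ0}\Big\{-\log\det X+\sup_{\mathbb Q\in\mathcal P_\rho}\E^{\mathbb Q}\langle\xi\xi^T,X\rangle\Big\},\\
L(X,\Sigma_0)&=-\log\det(X\Sigma_0)+\langle X,\Sigma_0\rangle-d.
\end{align*}
For $t>0$ and $\lambda\ge0$ define
\[
x_t(\lambda)=\frac{4}{(\sqrt\lambda+\sqrt{\lambda+4t})^2}=\frac{\lambda+2t-\sqrt{\lambda^2+4\lambda t}}{2t^2}.
\]
For $M\succeq0$ and $\rho>0$, let $t(\rho,M)$ be the unique solution of
\begin{equation}\label{eq:t}
\rho^2=t^2\tr x_t(M).
\end{equation}
Theorem 3.1 of \cite{NKE}, with its multiplier written as $1/t$, states that $X_n^*(\rho)=x_t(S)$ for $t=t(\rho,S)$.

Let $R_n(\rho)=\E L(X_n^*(\rho),\Sigma_0)$, with $R_n(0)=\infty$ if $d>n$. This function is lower semicontinuous by Fatou's lemma, and it tends to infinity with $\rho$ because $X_n^*(\rho)\preceq(d/\rho^2)I$. Throughout, $\rho_n$ denotes \emph{any} minimizer of $R_n$ on $[0,\infty)$. Set
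\begin{equation}\label{eq:Gamma}
\rho_*=\Gamma(\Sigma_0^{-1}),\qquad
\Gamma(X)=\frac{(\tr X)^{3/2}}{\tr X^2}\Big(d+1-\frac{\tr X^2}{2(\tr X)^2}\Big).
\end{equation}
This is the constant of \cite{BS}. Indeed, the two Gaussian moments in their expression equal $\E\tr(\Sigma_0^{-2}Z\Sigma_0^{-1}Z)=(d+1)\tr\Sigma_0^{-1}$ and $\E[\tr(Z\Sigma_0^{-2})^2]=2\tr\Sigma_0^{-2}$, where $Z$ is the weak limit of $\sqrt n(S-\Sigma_0)$.

Given $M$ and $t$, let $y_1,\dots,y_d\in(0,1]$ be the eigenvalues of $t\,x_t(M)$, and put
\begin{equation}\label{eq:YUV}
Y_k=\sum_iy_i^k,\qquad U=\sum_i\frac{y_i^2(2-y_i)}{1+y_i},\qquad V=2(d+1)Y_1-\frac{Y_2}{Y_1}.
\end{equation}
Define $N(\rho)=V/U$, evaluated at $M=\Sigma_0$ and $t=t(\rho,\Sigma_0)$. The function $N$ is deterministic and does not involve $n$.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_0$ such that the following hold for all $d\ge1$ and $n\ge C_0d$.
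\begin{itemize}
\item[(1)] For every $\Sigma_0\succ0$, we have $\rho_n\ge\rho_*/(n+C_0d)$ and
\[
|N(\rho_n)-n|\le C_0d.
\]
\item[(2)] For every $\Sigma_0\succ0$ with $n\ge C_0d\theta$,
\[
\Big|\frac{n\rho_n}{\rho_*}-1\Big|\le C_0\frac{d\theta}{n}\le C_0\frac{d^{3/2}}n.
\]
\item[(3)] If $C_0\le K\le\sqrt d$ and $n\ge C_0dK$, then some $\Sigma_0$ with $\theta=K$ satisfies
\[
\frac{n\rho_n}{\rho_*}-1\ge\frac1{C_0}\frac{d\theta}n.
\]
\end{itemize}
\end{theorem}

\textbf{Remark:} For fixed $\Sigma_0$, part (2) sharpens the theorem of \cite{BS} to $\rho_n=\rho_*/n+O(n^{-2})$. Part (1) also applies when $d\ll n\lesssim d^{3/2}$, where that formula can fail; see Section \ref{sec:ex}.

\medskip
For larger dimensions we consider sequences $(n,\Sigma_0)$ indexed by $d\to\infty$.

\medskip\noindent\textbf{Assumption A.} We have $d/n\to c\in(0,\infty]$ and $\sup_d\|\Sigma_0\|<\infty$. The empirical law of the $\sigma_i$ converges weakly to a law $H$ with compact support in $(0,\infty)$, and $d^{-1}\log\det\Sigma_0\to\int\log\sigma\,dH$.

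\medskip
This allows a few eigenvalues to tend to zero, and it allows $n$ to stay bounded. For $c<\infty$ and $z>0$, let $\kappa=\kappa(z)$ be the unique positive root of $1=z/\kappa+c\int\sigma(\sigma+\kappa)^{-1}dH$. The Marchenko--Pastur law $F$ and two functions $\phi,\psi$ are determined by
\[
\phi(z)=\int\frac{\lambda}{\lambda+z}\,dF=\int\frac{\sigma}{\sigma+\kappa}\,dH,\qquad \psi(z)=\frac{\phi(z)}{1-c\phi(z)}.
\]
For $c=\infty$ put $F=\delta_0$ and $\psi(z)=z^{-1}\int\sigma\,dH$. Let $\nu(du)=(2\pi)^{-1}\sqrt{u(4-u)}\,du$ be the semicircle law on $[0,4]$, and define
\[
g(t)=-\int\log x_t\,dF,\qquad h(t)=\int\psi(tu)\,\nu(du),\qquad J=g+h,\qquad r(t)=t\Big(\int x_t\,dF\Big)^{1/2}.
\]

\begin{theorem}\label{thm:high}
Under Assumption A, the following hold.
\begin{itemize}
\item[(1)] The set $\mathcal M=\{r(t):t\in\arg\min_{t>0}J\}\subset(0,\infty)$ is finite and nonempty, and
\[
\dist(\rho_n/\sqrt d,\mathcal M)\to0.
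\]
\item[(2)] The set $\mathcal M$ is a single point if $\max\supp H\le8\min\supp H$ or if $c=\infty$. In the latter case $\rho_n/\sqrt{\tr\Sigma_0}\to1$.
\end{itemize}
\end{theorem}

\textbf{Remark:} Some condition is needed in part (2), since Section \ref{sec:ex} shows that $\mathcal M$ can have more than one point.

\begin{corollary}\label{cor}
\begin{itemize}
\item[(1)] Let $n\to\infty$ and $d=d_n$. Then $\sup_{\Sigma_0\succ0}|n\rho_n/\rho_*-1|\to0$ if and only if $d=o(n^{2/3})$.
\item[(2)] For each $K\ge1$ there is $C_K$ such that, if $\Sigma_0$ has condition number at most $K$ and $n+d\ge C_K$, then
\[
\frac1{C_K}\,\frac{d}{n+d}\sqrt{\tr\Sigma_0}\le\rho_n\le C_K\,\frac d{n+d}\sqrt{\tr\Sigma_0}.
\]
\end{itemize}
\end{corollary}

To estimate $\rho_n$, let $\df(z)=\tr S(S+zI)^{-1}$ and
\[
\hat h(t)=\int\frac{n\df(tu)}{n-\df(tu)}\,\nu(du),\qquad \hat J(t)=-\log\det x_t(S)+\hat h(t).
\]
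The integrand is the usual random matrix estimate of $\tr\Sigma_0(S+tuI)^{-1}$; see \cite{LP,WPTZ}. Let $\hat t$ be the smallest minimizer of $\hat J$ on $(0,\infty)$, let $\hat X=x_{\hat t}(S)$, and put
\begin{equation}\label{eq:rhohat}
\hat\rho=\hat t\,(\tr\hat X)^{1/2}\Big(1+\frac1d-\frac{\tr\hat X^2}{2d(\tr\hat X)^2}\Big).
\end{equation}

\begin{theorem}\label{thm:data}
\begin{itemize}
\item[(1)] Along any sequence $(n,d,\Sigma_0)$ with $d\theta/n\to0$, we have $\hat\rho/\rho_n\pto1$.
\item[(2)] Under Assumption A, $\dist(\hat\rho/\sqrt d,\mathcal M)\pto0$ and $d^{-1}\{L(X_n^*(\hat\rho),\Sigma_0)-R_n(\rho_n)\}\pto0$. In particular, $\hat\rho/\rho_n\pto1$ whenever $\mathcal M$ is a single point.
\end{itemize}
\end{theorem}

\section{Proofs of Theorems \ref{thm:main}--\ref{thm:data}}\label{sec:proof}

We state the auxiliary results first and then assemble the proofs. The constant $C$ and the constants implicit in $O(\cdot)$ and $\asymp$ are absolute, except in statements about a given sequence of problems, where they may depend on the sequence.

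\subsection{Auxiliary Results}

The first lemma collects the algebra of the estimator. In addition to \eqref{eq:YUV}, we use
\[
\beta=Y_1\Big/\sum_i\frac{y_i}{1+y_i}.
\]

\begin{lemma}\label{lem:alg}
\begin{itemize}
\item[(1)] We have
\begin{equation}\label{eq:mix}
x_t(\lambda)=\int\frac{\nu(du)}{\lambda+tu},\qquad \frac1{\lambda+4t}\le x_t(\lambda)\le\frac1{\max\{\lambda,t\}}.
\end{equation}
With $x=x_t(\lambda)$ and $y=tx$,
\begin{equation}\label{eq:der}
\sqrt{\lambda x}=1-y,\qquad
t\,\partial_t\log y=-\lambda\,\partial_\lambda\log y=\frac{1-y}{1+y},\qquad
t\,\partial_t\log x=-\frac{2y}{1+y}.
\end{equation}
\item[(2)] Equation \eqref{eq:t} reads $\rho^2=tY_1$. Along it, $d\log t/d\log\rho=\beta$, and $1\le\beta\le\min\{2,1+2Y_2/Y_1\}$.
\item[(3)] For $M\succ0$,
\[
\frac{Y_2}2\le U\le2Y_2,\quad 2dY_1\le V\le4dY_1,\quad
\frac{3Y_3}{4Y_2}\le\frac{2Y_2}U-1\le\frac{6Y_3}{Y_2},\quad
\max_iy_i\le\theta(M)\frac{Y_2}{Y_1}.
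\]
\item[(4)] For $M=\Sigma_0$ and $t=t(\rho,\Sigma_0)$, we have $\rho N(\rho)=\Gamma(x_t(\Sigma_0))\,2Y_2/U$ and $\Gamma(x_t(\Sigma_0))\ge\rho_*$.
\end{itemize}
\end{lemma}

The next proposition is the key estimate. It holds at every radius, and its error is measured on the scale of the two main terms.

\begin{proposition}\label{prop:der}
For all $n\ge Cd$, $\Sigma_0\succ0$ and $\rho>0$, the function $R_n$ is differentiable at $\rho$ and
\[
\rho R_n'(\rho)=2\beta U-\frac{2V}n+O\Big(\frac dnY_2+\frac{d^2}{n^2}Y_1\Big),
\]
where the right side is evaluated at $M=\Sigma_0$ and $t=t(\rho,\Sigma_0)$.
\end{proposition}

For Theorem \ref{thm:high} we need the limit of the loss and its behavior near $t=0$.

\begin{proposition}\label{prop:lim}
Suppose Assumption A holds.
\begin{itemize}
\item[(1)] For each $t>0$,
\[
-d^{-1}\log\det x_t(S)\pto g(t),\quad d^{-1}\langle\Sigma_0,x_t(S)\rangle\pto h(t),\quad t\,(d^{-1}\tr x_t(S))^{1/2}\pto r(t).
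\]
\item[(2)] If $c<1$, then $J(0+)$ is finite, $J'(0+)<0$, and $d^{-1}\log\det S\to g(0+)$ in $L^1$. If $c\ge1$, then $h(0+)=\infty$.
\item[(3)] The functions $g,h$ are real-analytic on $(0,\infty)$. If $\supp H\subset[1,8]$, then $J'$ has at most one zero.
\end{itemize}
\end{proposition}

The criterion $\hat J$ has the following properties.

\begin{proposition}\label{prop:gcv}
\begin{itemize}
\item[(1)] Almost surely $\hat t$ exists. If $d<n$, then, with $M=S$,
\[
t\hat J'(t)=2U-2\big[(1-D/n)^{-2}-1\big]\sum_i\frac{y_i(1-y_i)^2}{1+y_i}
\]
for some $D=D(t)$ with $\max\{0,d-4Y_1\}\le D\le d$.
\item[(2)] Under Assumption A, $\hat h(t)/d\pto h(t)$ for each $t>0$. If also $c\ge1$, then
\[
\inf_{t>0}\{-\log\det x_t(S)+\hat h(t)/2\}\ge-O_p(d).
\]
\end{itemize}
\end{proposition}

The last lemma passes from convergence of functions to convergence of minimizers.

\begin{lemma}\label{lem:argmin}
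Let $g_d$ be nondecreasing and $h_d\ge0$ nonincreasing functions on $(0,\infty)$, possibly random. Suppose that they converge pointwise in probability to continuous deterministic functions $g,h$, with $g(\infty)=\infty$, and that one of the following holds:
\begin{itemize}
\item[(a)] $g_d(0+)\pto g(0+)>-\infty$ and $\inf(g+h)<g(0+)+h(0+)$;
\item[(b)] $h(0+)=\infty$ and $\inf(g_d+h_d/2)\ge-O_p(1)$.
\end{itemize}
Then the convergence is locally uniform, and $\arg\min(g+h)$ is nonempty and compact. For any neighborhood $\mathcal O$ of this set, $\inf_{t\notin\mathcal O}(g_d+h_d)>\inf_{t>0}(g_d+h_d)$ with probability tending to one.
\end{lemma}

\subsection{Development of Proof of Theorem \ref{thm:main}}

Take $M=\Sigma_0$ and put $\varepsilon=d/n\le1/C_0$, with $C_0$ large. By Proposition \ref{prop:der} and Lemma \ref{lem:alg}(3),
\begin{equation}\label{eq:foc}
\tfrac12\rho R_n'(\rho)=\beta U\,(1+O(\varepsilon))-\frac Vn\,(1+O(\varepsilon)),\qquad \beta U\asymp Y_2,\quad \frac Vn\asymp\varepsilon Y_1.
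\end{equation}
As $\rho\downarrow0$ we have $Y_2/Y_1\to0$, so $R_n'<0$ near zero. By monotone convergence, $R_n(0+)=R_n(0)<\infty$. Hence $\rho_n>0$ and $R_n'(\rho_n)=0$.

From now on all quantities are evaluated at $\rho_n$. Equation \eqref{eq:foc} gives
\begin{equation}\label{eq:ratio}
Y_2/Y_1\asymp\varepsilon,
\end{equation}
so $\beta=1+O(\varepsilon)$. Using \eqref{eq:foc} again, we get $N(\rho_n)=V/U=n(1+O(\varepsilon))$. Since $\rho_nN(\rho_n)\ge\rho_*$ by Lemma \ref{lem:alg}(3)--(4), part (1) follows. We also obtain
\begin{equation}\label{eq:factor}
\frac{n\rho_n}{\rho_*}=\frac{\Gamma(x_t(\Sigma_0))}{\Gamma(\Sigma_0^{-1})}\cdot\frac{2Y_2}U\cdot(1+O(\varepsilon)).
\end{equation}

For part (2), Lemma \ref{lem:alg}(3) and \eqref{eq:ratio} give $\max_iy_i\le C\varepsilon\theta\le1/2$. Thus $2Y_2/U=1+O(\varepsilon\theta)$ and $\sigma_ix_t(\sigma_i)=(1-y_i)^2=1+O(\varepsilon\theta)$. The bracket in \eqref{eq:Gamma} lies between $d+1/2$ and $d+1$, so the first factor in \eqref{eq:factor} is also $1+O(\varepsilon\theta)$. This proves part (2).

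For part (3), let $m=\lfloor d/K^2\rfloor\ge d/(2K^2)$. Let $\Sigma_0$ have $m$ eigenvalues equal to $1/K$ and $d-m$ equal to $1$, and let $y_+$ and $y_-$ be the corresponding values of $y_i$. As above, $y_+\le1/2$, and therefore
\[
\frac{y_+}{y_-}=K\,\frac{(1-y_+)^2}{(1-y_-)^2}\in[K/4,K].
\]
It follows that $Y_1\ge dy_+/K$, $Y_2\le17dy_+^2/K^2$ and $Y_3\ge dy_+^3/(2K^2)$. Hence, by \eqref{eq:ratio},
\[
\frac{Y_3}{Y_2}\ge\frac K{578}\,\frac{Y_2}{Y_1}\ge\frac{K\varepsilon}C.
\]
Lemma \ref{lem:alg}(3)--(4) and \eqref{eq:factor} now give $n\rho_n/\rho_*\ge(1+K\varepsilon/C)(1-C\varepsilon)$. Since $K\ge C_0$, part (3) follows for $C_0$ large enough. \qed

\subsection{Development of Proof of Theorem \ref{thm:high} and Corollary \ref{cor}}

The function $r$ is an increasing homeomorphism of $(0,\infty)$. The three sequences in Proposition \ref{prop:lim}(1) are monotone in $t$, so they converge locally uniformly. For $s>0$ write $X_s=X_n^*(s\sqrt d)$. Then $t(s\sqrt d,S)\pto r^{-1}(s)$, and, locally uniformly in $s$,
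\begin{equation}\label{eq:losslim}
-d^{-1}\log\det X_s\pto g(r^{-1}(s)),\qquad d^{-1}\langle\Sigma_0,X_s\rangle\pto h(r^{-1}(s)).
\end{equation}
Since $s^2d=tY_1\le td$, we have $X_s\preceq s^{-2}I$. By \eqref{eq:der}, $x^{-1/2}=\sqrt\lambda+t\sqrt x$, so $\tr X_s^{-1}\le2\tr S+2s^2d$. Therefore
\[
\log s^2\le-d^{-1}\log\det X_s\le\log(2d^{-1}\tr S+2s^2),\qquad 0\le d^{-1}\langle\Sigma_0,X_s\rangle\le\|\Sigma_0\|/s^2.
\]
Both sequences in \eqref{eq:losslim} are thus uniformly integrable. Their expectations $g_d(s)$ and $h_d(s)$ have the same limits, and
\[
d^{-1}R_n(s\sqrt d)=g_d(s)+h_d(s)-d^{-1}\log\det\Sigma_0-1.
\]

We apply Lemma \ref{lem:argmin}. If $c<1$, condition (a) is Proposition \ref{prop:lim}(2). If $c\ge1$, the inequality $v/2-\log v\ge0$, applied to the eigenvalues of $X_s\Sigma_0$, gives $g_d+h_d/2\ge d^{-1}\log\det\Sigma_0$. So (b) holds. The endpoint $\rho=0$ is also excluded, because $R_n(0)=R_n(0+)$. Hence $\dist(\rho_n/\sqrt d,\mathcal M)\to0$. A nonconstant analytic function has finitely many minimizers in a compact set, which completes part (1).

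Multiplying $\Sigma_0$ by $a>0$ multiplies $\rho_n$ by $\sqrt a$ and replaces $J(t)$ by $J(t/a)+\log a$. The first case of part (2) therefore follows from Proposition \ref{prop:lim}(3). If $c=\infty$, then $J(t)=\log t+t^{-1}\int\sigma\,dH$ and $r(t)=\sqrt t$, which gives the second case. \qed

\begin{proof}[Proof of Corollary \ref{cor}]
(1) Sufficiency follows from Theorem \ref{thm:main}(2). For necessity, pass to a subsequence with $d^{3/2}/n\ge\delta>0$ and $d/n\to c\in[0,\infty]$.

If $c=0$, put $b=\min\{\delta,1/C_0\}$ and $K=bn/d$. Then $K\to\infty$, $K\le\sqrt d$ and $n\ge C_0dK$. Theorem \ref{thm:main}(3) gives matrices with $n\rho_n/\rho_*\ge1+b/C_0$.

If $c>0$, take $\Sigma_0=\diag(1,\dots,1,1/d)$. Assumption A holds with $H=\delta_1$, so $\rho_n\asymp\sqrt d$. On the other hand, $\rho_*\le(d+1)(2d)^{3/2}/d^2=O(\sqrt d)$. Hence $n\rho_n/\rho_*\to\infty$.

(2) Scale the spectrum into $[1,K]$. If the claim fails, there is a sequence with $n+d\to\infty$ along which $\rho_n(n+d)/d^{3/2}$ tends to $0$ or $\infty$. Pass to a subsequence on which $d/n\to c$ and the spectral laws converge. If $c=0$, this contradicts Theorem \ref{thm:main}(2), since $\rho_*\asymp d^{3/2}$. If $c>0$, it contradicts Theorem \ref{thm:high}(1).
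\end{proof}

\subsection{Development of Proof of Theorem \ref{thm:data}}

For part (1), take $M=S$, $t=\hat t$ and $\varepsilon=d/n\to0$. By Lemma \ref{lem:gauss}(1) in the appendix and the minimax principle, $\max_i|\lambda_i/\sigma_i-1|\pto0$. In particular $\varepsilon\theta(S)\pto0$.

Since $\hat J'(\hat t)=0$, Proposition \ref{prop:gcv}(1) gives $Y_2\le2U\le C\varepsilon Y_1$. Lemma \ref{lem:alg}(3) then gives $\max_iy_i\pto0$. Consequently $D/d\pto1$ and $U/(2Y_2)\pto1$, and the equation $\hat J'(\hat t)=0$ becomes $Y_2=\varepsilon Y_1(1+o_p(1))$. Equivalently,
\[
\hat t=\frac dn\,\frac{\tr\hat X}{\tr\hat X^2}\,(1+o_p(1)),\qquad\text{so that}\qquad n\hat\rho=\Gamma(\hat X)(1+o_p(1)).
\]
The eigenvalues of $\hat X$ are $(1-y_i)^2/\lambda_i=(1+o_p(1))/\sigma_i$, uniformly in $i$. Hence $\Gamma(\hat X)/\rho_*\pto1$, and Theorem \ref{thm:main}(2) finishes the argument.

For part (2), apply Lemma \ref{lem:argmin} to $-d^{-1}\log\det x_t(S)$ and $\hat h(t)/d$. Its conditions hold by Propositions \ref{prop:lim} and \ref{prop:gcv}(2). Thus $\dist(\hat t,\arg\min J)\pto0$. The last factor in \eqref{eq:rhohat} lies in $[1,1+1/d]$, so Proposition \ref{prop:lim}(1) gives $\dist(\hat\rho/\sqrt d,\mathcal M)\pto0$. The convergence in \eqref{eq:losslim} and that of its expectations are locally uniform. Therefore $d^{-1}L(X_n^*(\hat\rho),\Sigma_0)$ and $d^{-1}R_n(\rho_n)$ both tend to $\min J-\int\log\sigma\,dH-1$. \qed

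\section{Examples}\label{sec:ex}

The first example lies on the threshold of Corollary \ref{cor}. Let $\Sigma_0=\diag(1,\dots,1,d^{-1/2})$, with $d\to\infty$ and $d^{3/2}/n\to b\in(0,\infty)$. The formula of \cite{BS} predicts the radius $\rho_*/n\to b/2$.

At $\rho_n$, let $y$ correspond to the small eigenvalue and $y_-$ to the others. By \eqref{eq:ratio}, $y_-\le Y_2/Y_1=O(d^{-1/2})$. Hence $t\sim y_-$, and $\tau:=t\sqrt d=y/(1-y)^2$ is bounded. Also $\rho_n\sim\tau$ by \eqref{eq:t}, so $\tau$ is bounded away from zero by Theorem \ref{thm:main}(1). We get $V\sim2\tau d^{3/2}$ and $U\sim2\tau^2+y^2(2-y)/(1+y)$. Since $V/U\sim n$, every limit point of $y$ solves
\[
b=\frac y{(1-y)^2}+\frac{y(2-y)(1-y)^2}{2(1+y)}.
\]
The two terms have derivatives at least $1$ and $-3/4$, so there is a unique root $y_b\in(0,1)$. Thus
\[
\rho_n\to\frac{y_b}{(1-y_b)^2},\qquad \frac{n\rho_n}{\rho_*}\to\Big(\frac12+\frac{(2-y_b)(1-y_b)^4}{4(1+y_b)}\Big)^{-1}.
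\]
The last limit increases from $1$ to $2$ as $b$ goes from $0$ to $\infty$.

The second example shows that $\mathcal M$ need not be a single point. Fix $c\in(0,1)$, and let $J_s$ and $F_s$ correspond to $H=(1-\alpha)\delta_1+\alpha\delta_s$, for $s\in(0,1]$. The function $J_1$ decreases strictly up to its unique minimizer $t_1$. The law $F_s$ is the limiting spectral law of $W^{1/2}\Sigma_0W^{1/2}$, where $W$ is a sample covariance matrix of standard Gaussian vectors. This has two consequences.

First, by the rank inequality, $F_s$ and $F_1$ are within Kolmogorov distance $\alpha$, and both are supported in $[0,4]$. We can therefore fix $\alpha>0$ so small that $J_s(t_1/2)>J_s(t_1)$ for all $s$. Second, for $s<s'$ the quantiles of $F_s$ and $F_{s'}$ differ by a factor of at most $s'/s$. Both $\log x_t(\lambda)$ and $\lambda/(\lambda+z)$ are 1-Lipschitz in $\log\lambda$, so $s\mapsto J_s(t)$ is continuous uniformly in $t$.

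It follows that $\inf_{t\le t_1/2}J_s-\inf_{t\ge t_1/2}J_s$ is continuous in $s$. It is positive at $s=1$. It is negative for small $s$, because $J_s(t)\ge\log t$, while $J_s(0+)=J_1(0+)+\alpha\log s$ by \eqref{eq:J0} below. At a zero of this difference, $J_s$ has a global minimizer on each side of $t_1/2$.

\appendix
\section{Proofs of Auxiliary Results}

\subsection{Proof of Lemma \ref{lem:alg}}

\begin{proof}[Proof of (1)]
The integral in \eqref{eq:mix} is the classical Stieltjes transform of the semicircle law. The two bounds and the identity $\sqrt{\lambda x}=1-y$ follow from the definition of $x_t$. The identity gives $\lambda/t=(1-y)^2/y$, and differentiating this relation gives the rest of \eqref{eq:der}.
\end{proof}

\begin{proof}[Proof of (2)]
By \eqref{eq:der},
\[
t\,\partial_t\log(tY_1)=1+\frac1{Y_1}\sum_i\frac{y_i(1-y_i)}{1+y_i}=\frac2\beta.
\]
Clearly $1\le\beta\le2$. The remaining bound follows from
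\begin{equation}\label{eq:beta}
\frac1\beta=1-\frac1{Y_1}\sum_i\frac{y_i^2}{1+y_i}.\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of (3)]
The first three claims follow from $0<y_i\le1$, from $Y_2\le Y_1^2$ and from $2Y_2-U=3\sum_iy_i^3/(1+y_i)$. Next, $Y_1\max_iy_i\le\sqrt{dY_2}\sqrt{Y_2}$. Finally, $Y_2/Y_1\ge\min_iy_i$, and by \eqref{eq:der} the ratio $\max_iy_i/\min_iy_i$ is at most the condition number of $M$.
\end{proof}

\begin{proof}[Proof of (4)]
Let $b_k=\tr x_t(\Sigma_0)^k=Y_k/t^k$. Substituting $\rho=t\sqrt{b_1}$ gives $\rho V/(2Y_2)=\Gamma(x_t(\Sigma_0))$, which is the identity. Let $m_k$ be the average of $2y_i/(1+y_i)$ with weights $y_i^k$. Then $t\,\partial_t\log b_k=-km_k$, and $m_2\ge m_1\ge0$ by Chebyshev's association inequality. Hence $b_1^{3/2}/b_2$ and $b_1^2/b_2$ are nondecreasing in $t$. So is $\Gamma(x_t(\Sigma_0))$, and its limit at $t=0$ is $\rho_*$.
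\end{proof}

\subsection{Proof of Proposition \ref{prop:der}}

We use two known bounds. The first is \cite[Theorem II.13]{DS}. The second is due to \cite{CD}; see \cite[Proposition A.3]{HMT}. For a single column it follows from the Chernoff bound for a chi-square variable.

\begin{lemma}\label{lem:gauss}
Let $\Xi$ be an $m\times l$ standard Gaussian matrix with $m\ge l$.
\begin{itemize}
\item[(1)] With probability at least $1-2e^{-s^2/2}$, all singular values of $\Xi$ are within $\sqrt l+s$ of $\sqrt m$.
\item[(2)] For $0<\delta\le1$, $\ \mathbb P\big(s_{\min}(\Xi)\le\delta(m-l+1)/(e\sqrt m)\big)\le\delta^{m-l+1}$.
\end{itemize}
\end{lemma}

Write $S=\Sigma_0^{1/2}(I+E)\Sigma_0^{1/2}$ and $\omega=\max\{\|I+E\|,\|(I+E)^{-1}\|\}$. We write $E_n$ for the random value of $E$ at sample size $n$. Integrating the tails in Lemma \ref{lem:gauss} gives
\begin{equation}\label{eq:mom}
\E\|E_n\|^8\le C(d/n)^4\quad(n\ge d),\qquad \E\,\omega^8\le C\quad(n\ge Cd).
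\end{equation}

Fix $\rho>0$. For a general $S\succ0$, let $t=t(\rho,S)$ and $X=x_t(S)$, and let $\beta(S)$, $U(S)$, $y_i(S)$ be the associated quantities. Symbols without an argument refer to $\Sigma_0$ and $t_0=t(\rho,\Sigma_0)$. By Lemma \ref{lem:alg}, the matrix
\[
A(S):=\rho\,\partial_\rho X=\beta(S)\,t\,\partial_tx_t(S)
\]
has eigenvalues $-2\beta(S)x_t(\lambda_i)y_i(S)/(1+y_i(S))$. The gradient of the loss is $\Sigma_0-X^{-1}$, so
\begin{equation}\label{eq:PQ}
\rho\,\partial_\rho L(X,\Sigma_0)=P(E)-Q(E),
\end{equation}
where
\[
P(E)=\langle S-X^{-1},A(S)\rangle=2\beta(S)U(S),\qquad Q(E)=\langle S-\Sigma_0,A(S)\rangle.
\]

\begin{lemma}\label{lem:hol}
\begin{itemize}
\item[(1)] For all real symmetric $E\succ-I$, we have $|P(E)|\le8\omega^4Y_2$ and $|Q(E)|\le4\omega^3Y_1$.
\item[(2)] There is an absolute $\eta>0$ such that $P$ and $Q$ extend holomorphically to the complex symmetric matrices with $\|E\|<\eta$. On this ball, $|P|\le CY_2$ and $|Q|\le CY_1$.
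\end{itemize}
\end{lemma}

\begin{proof}[Proof of (1)]
The minimax principle gives $\lambda_i/\sigma_i\in[\omega^{-1},\omega]$. By \eqref{eq:der}, $\log y$ is a 1-Lipschitz function of $\log(\lambda/t)$. So $t_0^2\tr x_{t_0}(S)/\rho^2\in[\omega^{-1},\omega]$. Since $t\,\partial_t\log(t^2\tr x_t(S))\ge1$, we get $t/t_0\in[\omega^{-1},\omega]$, and hence $y_i(S)\le\omega^2y_i$. This bounds $P$. Moreover $A(S)\preceq0$ and $-\omega S\preceq S-\Sigma_0\preceq S$, so
\[
|Q|\le\omega\langle S,-A(S)\rangle\le4\omega\sum_iy_i(S).\qedhere
\]
\end{proof}

\begin{proof}[Proof of (2)]
We first treat $t=t_0(1+\tau)$ as a free complex variable, on the domain $\delta:=\|E\|+|\tau|<1/32$. Put $G_u=(\Sigma_0+t_0uI)^{-1}$. Then
\begin{equation}\label{eq:res}
(S+tuI)^{-1}=G_u^{1/2}(I+B_u)^{-1}G_u^{1/2},\qquad B_u=G_u^{1/2}\big(\Sigma_0^{1/2}E\Sigma_0^{1/2}+\tau t_0uI\big)G_u^{1/2},
\end{equation}
and $\|B_u\|\le\delta$. Following \eqref{eq:mix}, define the holomorphic function $X=\int(S+tuI)^{-1}\nu(du)$, and let $X_0=\int G_u\,\nu(du)$. For all vectors $v,w$, the Cauchy--Schwarz inequality gives
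\[
|v^*(X-X_0)w|\le2\delta\int|G_u^{1/2}v|\,|G_u^{1/2}w|\,\nu(du)\le2\delta\,|X_0^{1/2}v|\,|X_0^{1/2}w|.
\]
Thus $T=tX$ and $T_0=t_0X_0$ satisfy $T=T_0^{1/2}(I+B)T_0^{1/2}$ with $\|B\|\le4\delta<1/8$. By H\"older's inequality,
\[
\|T-T_0\|_p\le\|T_0\|_p/8\qquad(p=1,2,\infty).
\]
Here $\|T_0\|_1=Y_1$, $\|T_0\|_2^2=Y_2$ and $\|T_0\|\le1$. In particular $\|(I+T)^{-1}\|\le2$, and the resolvent identity gives
\[
|\tr T(I+T)^{-1}|\ge\tr T_0(I+T_0)^{-1}-2\|T-T_0\|_1\ge Y_1/4.
\]
The functions
\[
\tilde\beta=\frac{\tr T}{\tr T(I+T)^{-1}},\qquad \tilde U=\tr T^2(2I-T)(I+T)^{-1}
\]
are therefore holomorphic, with $|\tilde\beta|\le5$ and $|\tilde U|\le C\|T\|_2^2\le CY_2$.

By \eqref{eq:res}, $\|\Sigma_0^{1/2}(S+tuI)^{-1}\|_2^2\le4\tr G_u$, and the same holds for the transpose. Since $t\,\partial_tX=-\int tu(S+tuI)^{-2}\nu(du)$, we obtain
\[
\|\Sigma_0^{1/2}(t\,\partial_tX)\Sigma_0^{1/2}\|_1\le Ct_0\tr X_0=CY_1.
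\]
Hence $2\tilde\beta\tilde U$ and $\tilde\beta\tr\big(E\,\Sigma_0^{1/2}(t\,\partial_tX)\Sigma_0^{1/2}\big)$ are holomorphic in $(E,\tau)$, and they are bounded by $CY_2$ and $CY_1$.

It remains to impose \eqref{eq:t}. The function $\Phi(E,\tau)=\rho^{-2}t\tr T-1$ is holomorphic and bounded by an absolute constant. It satisfies $\Phi(0,0)=0$ and $\partial_\tau\Phi(0,0)=2/\beta\ge1$. Cauchy's estimates on complex lines through the origin give
\[
|\Phi(E,\tau)-2\tau/\beta|\le C(\|E\|+|\tau|^2)\qquad(\delta\le1/64).
\]
Choose a small absolute $\tau_0>0$, and then an absolute $\eta>0$ much smaller than $\tau_0$. By Rouch\'e's theorem, for $\|E\|<\eta$ the function $\Phi(E,\cdot)$ has exactly one zero $\tau(E)$ in $|\tau|<\tau_0$, counted with multiplicity. This zero is holomorphic in $E$ by the implicit function theorem. For real $E$ it is real, by uniqueness and conjugation, so $t_0(1+\tau(E))=t(\rho,S)$. Substituting $\tau(E)$ gives the required extensions.
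\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:der}]
Since $Y_2\le Y_1\le d$, Lemma \ref{lem:hol}(1) and \eqref{eq:mom} justify differentiation under the expectation. By \eqref{eq:PQ}, $\rho R_n'(\rho)=\E P(E_n)-\E Q(E_n)$.

Let $P_j$ and $Q_j$ be the homogeneous Taylor terms of degree $j$ at $E=0$. We have $P_0=2\beta U$ and $Q_0=0$. Cauchy's estimates give $|P_j(E)|\le CY_2(\|E\|/\eta)^j$ and $|Q_j(E)|\le CY_1(\|E\|/\eta)^j$ for all $E$. For every real symmetric $E\succ-I$ it follows that
\[
|P-P_0-P_1|\le CY_2\,\omega^4\|E\|^2,\qquad |Q-Q_1-Q_2-Q_3|\le CY_1\,\omega^3\|E\|^4.
\]
To see this, sum the series when $\|E\|\le\eta/2$, and use Lemma \ref{lem:hol}(1) otherwise.

The linear terms have mean zero. Since $E_n$ is an average of $n$ independent copies of a centered matrix, $n^2\,\E Q_3(E_n)$ does not depend on $n$. Comparing with sample size $d$ gives
\[
|\E Q_3(E_n)|=(d/n)^2\,|\E Q_3(E_d)|\le C(d/n)^2Y_1.
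\]
Together with \eqref{eq:mom}, these bounds yield
\[
\rho R_n'(\rho)=2\beta U-\E Q_2(E_n)+O\Big(\frac dnY_2+\frac{d^2}{n^2}Y_1\Big).
\]
It remains to show that $n\,\E Q_2(E_n)=2V+O(dY_2)$.

Take $\Sigma_0$ diagonal and put $\Delta=S-\Sigma_0$. Then $Q_2=\langle\Delta,DA(\Sigma_0)[\Delta]\rangle$. The entries $\Delta_{ij}$, $i\le j$, are uncorrelated, with variances $(1+\delta_{ij})\sigma_i\sigma_j/n$. We have $A(S)=\beta(S)\,a_{t(\rho,S)}(S)$, where
\[
a_t(\lambda)=t\,\partial_tx_t(\lambda)=-\frac2t\,\frac{y^2}{1+y}.
\]
Let $a^{[1]}_{ij}$ be the divided difference of $a_{t_0}$ at $(\sigma_i,\sigma_j)$, and let $\gamma_i=t\,\partial_t\log|a_t(\sigma_i)|$ at $t=t_0$. Let $e_i$ and $f_i$ be the derivatives of $\log t(\rho,\Sigma_0)$ and $\log\beta$ with respect to $\log\sigma_i$, at fixed $\rho$. The Daleckii--Krein formula for the derivative of a matrix function and the chain rule give
\begin{equation}\label{eq:Q2}
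n\,\E Q_2(E_n)=\beta\sum_{i,j}(1+\delta_{ij})\sigma_i\sigma_ja^{[1]}_{ij}+2\beta\sum_i\sigma_ia_{t_0}(\sigma_i)(f_i+\gamma_ie_i).
\end{equation}

Using $\sigma_i=t_0(1-y_i)^2/y_i$, we compute
\[
\sigma_i\sigma_ja^{[1]}_{ij}=2(y_i+y_j+y_iy_j)\,\frac{(1-y_i)^2(1-y_j)^2}{(1-y_iy_j)(1+y_i)(1+y_j)}.
\]
The fraction lies in $[1-3y_i-3y_j,1]$, so the whole expression is $2(y_i+y_j)+O(y_i^2+y_j^2)$. Since $\beta=1+O(Y_2/Y_1)$, the first term in \eqref{eq:Q2} equals $4(d+1)Y_1+O(dY_2)$.

For the second term, \eqref{eq:der} and differentiation of $tY_1=\rho^2$ give
\[
\sigma_ia_{t_0}(\sigma_i)=-\frac{2y_i(1-y_i)^2}{1+y_i},\qquad
\gamma_i=\frac{(2+y_i)(1-y_i)}{(1+y_i)^2}-1,\qquad
e_i=\frac{\beta}{2Y_1}\,\frac{y_i(1-y_i)}{1+y_i}\in[0,1].
\]
The derivative of $\log y_j$ with respect to $\log\sigma_i$, at fixed $\rho$, is $(e_i-\delta_{ij})(1-y_j)/(1+y_j)$. It has modulus at most one, so \eqref{eq:beta} gives $f_i=O(Y_2/Y_1)$. The second term in \eqref{eq:Q2} therefore equals
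\[
-\frac{2Y_2}{Y_1}+O\Big(Y_2+\frac{Y_3}{Y_1}+\frac{Y_2^2}{Y_1^2}\Big)=-\frac{2Y_2}{Y_1}+O(Y_2),
\]
because $Y_3\le Y_1Y_2$ and $Y_2\le Y_1^2$. The two terms add up to $2V+O(dY_2)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lim}}

We first recall the random matrix limits of \cite{Sil} and \cite[Theorem 1]{RM}; see also \cite[Lemma 2]{LP}.

\begin{lemma}\label{lem:rmt}
Suppose that $d/n\to c\in(0,\infty)$, that $\|\Sigma_0\|$ is bounded, and that the spectral law of $\Sigma_0$ converges weakly to $H$. Then, almost surely, the spectral law of $S$ converges weakly to $F$. For each $z>0$, almost surely,
\[
d^{-1}\tr\Sigma_0(S+zI)^{-1}\to\frac\kappa z\int\frac\sigma{\sigma+\kappa}\,dH=\psi(z).
\]
\end{lemma}

The limits depend only on $(c,H)$. To study them we may therefore use a \emph{reference sequence} of matrices $\Sigma_0$ whose eigenvalues all lie in $\supp H$. For this sequence, Lemma \ref{lem:gauss}(1) shows that the spectrum of $S$ eventually stays in a fixed compact set, almost surely. If $c<1$, this set can be chosen inside $(0,\infty)$.

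\begin{proof}[Proof of (1)]
The spectral law of $S$ converges to $F$ also when $c=\infty$, since $S$ has rank at most $n$. The function $x_t$ is bounded and continuous, $\log t\le-\log x_t(\lambda)\le\log(\lambda+4t)$, and $d^{-1}\E\tr S$ is bounded. This gives the first and third limits.

For $c<\infty$, the second limit follows from \eqref{eq:mix}, Lemma \ref{lem:rmt} and dominated convergence. The dominating function is $\sup_d\|\Sigma_0\|/(tu)$, and $\int u^{-1}\nu(du)=1$. For $c=\infty$, it suffices to note that $x_t(S)-t^{-1}I$ has rank at most $n$ and norm at most $1/t$.
\end{proof}

\begin{proof}[Proof of (2)]
Let $c<1$. By Bartlett's decomposition, $\det S/\det\Sigma_0$ is a product of independent variables $\chi^2_{n-i+1}/n$, $i\le d$. Hence $d^{-1}\log\det S$ converges in $L^1$, to the same limit for every sequence satisfying Assumption A with the given $(c,H)$. The reference sequence identifies this limit as $\int\log\lambda\,dF=g(0+)$. Since $\phi(0+)=1$, we have
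\begin{equation}\label{eq:J0}
g(0+)=\int\log\sigma\,dH+\int_0^1\log(1-cv)\,dv,\qquad h(0+)=\frac1{1-c}.
\end{equation}
Let $m_{-1}=\int\lambda^{-1}dF$. Then $g'(0+)=2m_{-1}$ and $\psi'(0+)=-m_{-1}/(1-c)^2$. The mean of $\nu$ is $2$, so $J'(0+)=2m_{-1}(1-(1-c)^{-2})<0$.

Let $1\le c<\infty$, and recall that $1-c\phi(z)=z/\kappa>0$. Along a sequence $z\downarrow0$ on which $\kappa$ stays away from zero, this quantity tends to zero. Along a sequence on which $\kappa\to0$, it tends to $1-c\le0$, and hence again to zero. Thus $\psi(0+)=\infty$ and $h(0+)=\infty$. The case $c=\infty$ is immediate.
\end{proof}

\begin{proof}[Proof of (3)]
For $c=\infty$ the claims are clear from $J(t)=\log t+t^{-1}\int\sigma\,dH$. Let $c<\infty$, and take a realization of the reference sequence with bounded spectra on which Lemma \ref{lem:rmt} holds for all rational $z$. Let $v_i$ be unit eigenvectors of $S$, and let $\mu$ be a weak limit point of the empirical laws of the pairs $(\lambda_i,v_i^T\Sigma_0v_i)$. It has compact support, its first marginal is $F$, and $\int w(\lambda+z)^{-1}\mu(d\lambda,dw)=\psi(z)$. By \eqref{eq:mix},
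\[
g(t)=-\int\log x_t(\lambda)\,d\mu,\qquad h(t)=\int w\,x_t(\lambda)\,d\mu.
\]
Both functions are therefore analytic.

Suppose $\supp H\subset[1,8]$, so that $w\in[1,8]$ on the support of $\mu$. Put $v=wx$, $p=x/(1+y)$ and $q=1+2/(1+y)$. Then $v/16\le p\le v$ and $2\le q\le3$. By \eqref{eq:der}, $\partial_tv=-2pv$ and $\partial_tp=-qp^2$. Thus $J'=2\int p(1-v)\,d\mu$ and
\[
J''+0.7J'=2\int p\,\big\{p\,[2v+q(v-1)]-0.7(v-1)\big\}\,d\mu.
\]
For $v\ge1$, the expression in braces is at least $(4v^2-13.2v+11.2)/16$. For $3/5\le v<1$, it is at least $0.7(1-v)$. For $v<3/5$, it is at least $5v^2-3.7v+0.7$. Both quadratics have negative discriminant, so the expression is always positive. Hence $e^{0.7t}J'(t)$ is strictly increasing.
\end{proof}

\subsection{Proof of Proposition \ref{prop:gcv}}

Set $\lambda_i=0$ for $i>d$. The ratio
\[
\frac{z\df(z)}{n-\df(z)}=\frac{\sum_{i\le n}\lambda_i/(\lambda_i+z)}{\sum_{i\le n}1/(\lambda_i+z)}
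\]
is an average of $\lambda_1,\dots,\lambda_n$ that gives more weight to the smaller values. Hence
\begin{equation}\label{eq:sand}
\frac{n\lambda_n}z\le\frac{n\df(z)}{n-\df(z)}\le\frac{\tr S}z,\qquad \frac{n\lambda_n}t\le\hat h(t)\le\frac{\tr S}t.
\end{equation}

\begin{proof}[Proof of (1)]
Let $d<n$. By \eqref{eq:mix} and \eqref{eq:der},
\[
\int tu\,|\df'(tu)|\,\nu(du)=-t\,\partial_t\langle S,x_t(S)\rangle=2\sum_i\frac{y_i(1-y_i)^2}{1+y_i}.
\]
By the mean value theorem for integrals, $-t\hat h'(t)$ equals this quantity times $(1-D/n)^{-2}$, for some $D\in[\df(4t),d]$. Moreover $d-\df(4t)=\sum_{i\le d}4t/(\lambda_i+4t)\le4Y_1$. The formula now follows from
\[
t\,\partial_t\{-\log\det x_t(S)+\langle S,x_t(S)\rangle\}=2U.
\]

The formula shows that $\hat J'<0$ near zero when $d<n$. When $d\ge n$, we have $\hat J(t)\ge d\log t+n\lambda_n/t\to\infty$ as $t\downarrow0$. In both cases $\hat J(\infty)=\infty$, so the minimizers form a nonempty compact subset of $(0,\infty)$.
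\end{proof}

\begin{proof}[Proof of (2)]
Take $\Sigma_0=\diag(\sigma_1,\dots,\sigma_d)$ and write $S=n^{-1}\Sigma_0^{1/2}\Xi\Xi^T\Sigma_0^{1/2}$, where $\Xi$ is a $d\times n$ standard Gaussian matrix.

If $c<\infty$, then $\df(z)/d\to\phi(z)$ almost surely, locally uniformly in $z>0$. By \eqref{eq:sand}, the range $u<\delta$ contributes at most $O_p(1)\int_0^\delta u^{-1}\nu(du)$ to $\hat h(t)/d$. Hence $\hat h(t)/d\pto h(t)$.

If $c=\infty$, fix $\delta>0$. For each unit vector $v\in\mathbb R^n$, Bernstein's inequality gives
\[
\mathbb P\big(|v^T\Xi^T\Sigma_0\Xi v-\tr\Sigma_0|>\delta d\big)\le2e^{-a d}
\]
for some $a=a(\delta)>0$. A union bound over a $1/4$-net of at most $9^n$ points shows that $\|\Xi^T\Sigma_0\Xi-(\tr\Sigma_0)I\|=o_p(d)$. So $n\lambda_n/d$ and $\tr S/d$ both tend to $\int\sigma\,dH$ in probability, and \eqref{eq:sand} gives the limit.

Now let $c\ge1$, so that $n=O(d)$, and put $l=\min\{n,d\}$. Assumption A implies $\sum_i|\log\sigma_i|=O(d)$. By interlacing, $\lambda_1\cdots\lambda_l$ is at least the determinant of the leading $l\times l$ block of $S$. This determinant is distributed as $\prod_{i\le l}(\sigma_i\chi^2_{n-i+1}/n)$. Since $\E|\log(\chi^2_j/n)|\le C+\log(n/j)$ for $j\le n$, we get
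\begin{equation}\label{eq:logdet}
\sum_{i\le l}\log\lambda_i\ge-O_p(d).
\end{equation}
For $d\le n$ this proves the claim, because $x_t(\lambda)\le1/\lambda$.

For $k=d-n\ge1$, \eqref{eq:mix} and \eqref{eq:sand} give
\[
-\log\det x_t(S)+\frac{\hat h(t)}2\ge\sum_{i\le n}\log\lambda_i+k\log t+\frac{n\lambda_n}{2t}\ge\sum_{i\le n}\log\lambda_i+k\log\frac{n\lambda_n}{2k}.
\]
Let $m=n+\lceil k/2\rceil$, and let $\Xi_m$ consist of the first $m$ rows of $\Xi$. By Lemma \ref{lem:gauss}(2), with probability at least $1-\delta$,
\[
n\lambda_n\ge\sigma_ms_{\min}(\Xi_m)^2\ge\frac{\sigma_m\delta^2k^2}{4e^2d}.
\]
At least $k/2$ of the $\sigma_i$ are at most $\sigma_m$, so $k\log\sigma_m\ge-2\sum_i|\log\sigma_i|$. Also $k\log(k/d)\ge-d$. Hence $k\log(n\lambda_n/(2k))\ge-O_p(d)$, and \eqref{eq:logdet} completes the proof.
\end{proof}

\subsection{Proof of Lemma \ref{lem:argmin}}

\begin{proof}
Monotone functions that converge pointwise in probability to a continuous limit converge locally uniformly in probability. Put $f_d=g_d+h_d$ and $f=g+h$.

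For $t\ge t_2$ we have $f_d(t)\ge g_d(t_2)$. For $t\le t_1$ we have $f_d(t)\ge g_d(0+)+h_d(t_1)$ in case (a), and $f_d(t)\ge h_d(t_1)/2-O_p(1)$ in case (b). The same bounds hold for $f$; in case (b), note that the pointwise limit $g+h/2$ is bounded below.

Hence, given $\delta>0$, we can choose $t_1$ small, $t_2$ large and $a>0$ such that $f\ge\inf f+a$ outside $[t_1,t_2]$, and such that $f_d\ge\inf f+a$ there with probability at least $1-\delta$ for all large $d$. The claims now follow from continuity of $f$ and uniform convergence on $[t_1,t_2]$.
\end{proof}

\end{document}
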